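# A counting proof that Plotkin's lgg is a minimal distance-based generalisation for atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance tells a learner which objects are alike, and a generalisation tells the user what they share. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana linked the two for first-order atoms: under the distance of Ramon, Bruynooghe and Van Laer, Plotkin's *lgg* is a minimal distance-based generalisation operator (*mg* operator). We prove this by a single count, which also establishes that the distance is a metric. The only result we import is Plotkin's theorem on the *lgg*. As in the original proof, "distance-based" means covering the objects that lie between the examples. Predicate symbols count towards the size of an atom, and the cost may be any function that is monotone under inclusion. The original definitions also mention connectedness, which we show must be left out for the theorem to hold. Finally, we derive the corresponding results for clauses, admitting the most general element $\top$ as a literal.

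## 1 Introduction

A cluster of structured objects is easier to understand when it comes with a pattern describing its members. If the cluster was formed using a distance, the pattern should agree with that distance. For instance, if $p(0,X)$ lies on a shortest route from $p(0,1)$ to $p(0,2)$, a pattern for the last two atoms ought to cover the first as well. Operators with this property are called distance-based [2], and those producing the cheapest patterns are called *mg* operators [3].

Distances on atoms can be built from Plotkin's least general generalisation (*lgg*) [7], as was done by Hutchinson [5] and by Ramon, Bruynooghe and Van Laer [9]; see [6] for a survey of distances on structured data. The main theorem of Estruch et al. [3, Proposition 8] says that the *lgg* is an *mg* operator for the distance of [9]. It rests on three steps:

1. The distance is a metric [9].
2. Every atom between two atoms is an instance of their *lgg* [2, Proposition 6].
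3. The result passes from pairs to finite sets [3].

The third step is short, and the first two are only quoted in [3].

Here we replace the first two steps by one count. The size of an atom is written as the cardinalities of two sets. Inclusion–exclusion handles the first set, and one injection handles the second. This gives the triangle inequality together with the required information about equality. The argument needs no unifiers and no decomposition of substitutions, and it assumes no property of the distance. We know of no earlier proof along these lines. The full texts of [2] and [9] were not available to us, so our comparison concerns the steps and prerequisites recorded in [3].

Two of our devices are familiar from elsewhere. Addresses that record the symbols along a path are used in term indexing [11], and counting pairs within a block is a standard way to compare partitions (see [1]). The passage to finite sets follows [3], as does our treatment of clauses, where we only shorten the bookkeeping.

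Section 2 sets up the notation for terms. Sections 3 and 4 recall the framework, Sections 5 and 6 apply it to atoms and to clauses, and Section 7 concludes. The main theorem is Proposition 3, and its whole proof consists of Proof 1 below and Proofs 2 and 3 in the Appendix.

## 2 Preliminaries

We treat atoms as terms. A *symbol* is a predicate, function or constant symbol, with a fixed arity. A lone variable represents the most general element $\top$. A term $g$ *generalises* $c$, and $c$ is an *instance* of $g$, if $c=g\theta$ for some substitution $\theta$.

We write $a\wedge b$ for the *lgg* of $a$ and $b$. It is given by

$$f(a_1,\dots,a_n)\wedge f(b_1,\dots,b_n)=f(a_1\wedge b_1,\dots,a_n\wedge b_n)\qquad(n\ge0),$$

and by $a\wedge b=Z_{a,b}$ in every other case, where different pairs $(a,b)$ have different variables $Z_{a,b}$. The theorem of Plotkin [7] and Reynolds [10] states that a term generalises both $a$ and $b$ if and only if it generalises $a\wedge b$. Hence the common generalisations of $E=\{e_1,\dots,e_n\}$ are exactly the generalisations of $\mathit{lgg}(E)=e_1\wedge\dots\wedge e_n$.

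**Definition 1 (Addresses)** The empty word $\varepsilon$ is an address of every term $t$, and $t_\varepsilon=t$. If $\pi$ is an address with $t_\pi=f(s_1,\dots,s_n)$, then each word $\pi f i$ with $1\le i\le n$ is an address, and $t_{\pi f i}=s_i$. With $\pi,\tau$ ranging over the addresses of $t$, put

$$\begin{aligned}
F(t)&=\{\pi f : t_\pi\text{ begins with the symbol }f\},\\
R(t)&=\{(\pi,\tau): t_\pi=t_\tau\},\\
V(t)&=\{(\pi,\tau)\in R(t): t_\pi\text{ is a variable}\}.
\end{aligned}$$

**Proposition 1** *For all terms $a,b,c,g$:*

*(i) $F(a\wedge b)=F(a)\cap F(b)$ and $R(a\wedge b)=R(a)\cap R(b)$.*

*(ii) If $F(g)\subseteq F(c)$ and $V(g)\subseteq R(c)$, then $c$ is an instance of $g$.*

**Proof 1** (i) By the recursion, the addresses of $a\wedge b$ are those common to $a$ and $b$, and $(a\wedge b)_\pi=a_\pi\wedge b_\pi$. This gives the identity for $F$. The identity for $R$ follows because $a_\pi\wedge b_\pi$ determines both $a_\pi$ and $b_\pi$: replace every $Z_{x,y}$ by $x$, or by $y$.

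(ii) By the first inclusion, $c$ has every symbol of $g$ at the same address. By the second, $g_\pi\mapsto c_\pi$ is a well-defined substitution on the variables of $g$. It turns $g$ into $c$. ∎

## 3 Distance-based generalisation operators

Let $X$ be a space with a distance $d$, and let $\mathcal L$ be a language in which each pattern $h$ covers a set $\mathit{Set}(h)\subseteq X$. A point $z$ is *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. Throughout, $E$ is a finite non-empty subset of $X$. A *nerve* of $E$ is a connected graph with vertex set $E$, and a *nerve function* $N$ selects one for each $E$.

**Definition 2 (Distance-based operator)** A generalisation operator assigns to each $E$ a pattern $\Delta(E)$ covering $E$. It is *distance-based for $N$* if, for every $E$ and every edge $xy$ of $N(E)$, the pattern $\Delta(E)$ covers all points between $x$ and $y$. It is *distance-based* if this holds for some $N$.

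This is the notion used in the proofs of [3]. The formal definitions there speak of shortest paths and also ask for $\mathit{Set}(\Delta(E))$ to be connected. We address both points in Section 5.3.

## 4 Minimal distance-based generalisation operators

**Definition 3 (mg operator)** Let $k(E,h)$ be a cost function with totally ordered values. A distance-based operator $\Delta$ is an *mg operator* if

$$k(E,\Delta(E))\le k(E,\Delta'(E))$$

for every $E$ and every distance-based $\Delta'$. Requiring both operators to be distance-based for a fixed $N$ gives the notion of an *mg operator relative to $N$*.

We call $k$ *monotone* if $E\subseteq \mathit{Set}(h)\subseteq \mathit{Set}(h')$ implies $k(E,h)\le k(E,h')$. The cost in [3, Propositions 8 and 14] is

$$k(E,h)=\text{constant}+\sum_{e\in E}\ \inf\{d(e,x):x\in X\setminus \mathit{Set}(h)\},\tag{1}$$

with $\inf\emptyset=\infty$. Each summand is the radius at which the ball around $e$ leaves $\mathit{Set}(h)$. This cost is monotone, since enlarging $\mathit{Set}(h)$ shrinks the range of each infimum.

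## 5 Minimal distance-based generalisations for atoms

### 5.1 The metric space

The size of a term has two coordinates: the number of occurrences of symbols, and the sum of the squared multiplicities of the variables. A variable occurring $n$ times contributes $n^2$ pairs to $V(t)$. The size and distance of [9] can therefore be written

$$\mathit{size}(t)=(|F(t)|,|V(t)|),\qquad d(a,b)=\mathit{size}(a)+\mathit{size}(b)-2\,\mathit{size}(a\wedge b).$$

Pairs are added coordinatewise and ordered lexicographically. Renaming the variables of either argument does not change $d$.

The numerical example in [3, Section 5.1] does not count the predicate symbol. This makes no difference for atoms with the same predicate. In general it has to be counted, since otherwise $d(p(X),q(X))=(0,0)$ and $d$ is not a metric.

### 5.2 The pattern language and the cost function

The patterns are the atoms and $\top$, and a pattern covers its instances. The cost is any monotone function, such as (1). The infima in (1) over non-empty sets are attained. Indeed, for fixed $e$, both coordinates of $d(e,x)$ are integers bounded below, because $F(e\wedge x)\subseteq F(e)$ and $V(e\wedge x)\subseteq R(e)$.

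### 5.3 Computing mg operators

In this space the *lgg* is an *mg* operator (Proposition 3 in the Appendix). To see what has to be counted, put $g=a\wedge b$, $u=a\wedge c$ and $v=b\wedge c$. The triangle inequality says that $u$ and $v$ together are no larger than $g$ and $c$ together. When the first coordinates tie, each pair in $V(u)$ or $V(v)$ must be paid for by a pair in $V(g)$ or $V(c)$. Proposition 2 finds that pair at the same place or further down.

**Example 1** Let $a=p(0,0)$, $b=p(f(1),f(2))$ and $c=p(f(Y),f(Y))$. Then

$$g=p(Z_1,Z_2),\qquad u=p(U,U),\qquad v=p(f(Y_1),f(Y_2)).$$

The two occurrences of $U$ form a pair that belongs to neither $V(g)$ nor $V(c)$. At these two addresses, $c$ has equal subterms and $v$ has different ones. Following the difference downwards leads to the two occurrences of $Y$, which form a pair in $V(c)$.

We now return to the definitions of [3]. By the triangle inequality, every point on a path of length $d(x,y)$ from $x$ to $y$ is between $x$ and $y$. Moreover, Proposition 3 compares the *lgg* with every pattern covering $E$. It therefore remains true if Definition 2 is phrased with shortest paths.

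Connectedness at resolution $\rho$ means that any two covered points are joined by a sequence of covered points with steps at most $\rho$. The resolution used for atoms in [3, Proposition 7] is $(2,0)$. The proof of the main theorem in [3] does not check this condition, and the *lgg* can violate it.

**Example 2** The *lgg* of $p(0,0,0)$ and $p(1,1,1)$ is $p(X,X,X)$. The distance from $p(0,0,0)$ to any other instance $p(t,t,t)$ has first coordinate $3+3|F(t)|>2$. So the covered set is disconnected at resolution $(2,0)$, and at every smaller one.

## 6 Minimal distance-based generalisations for clauses

### 6.1 The metric space

Literals are terms in which $p$ and $\neg p$ count as different symbols. We take either all literals or, as in [3], those with a bounded number of symbol occurrences. Both families are closed under $\wedge$ once $\top$ is included. The operator of [3] needs $\top$ whenever it pairs literals with different leading symbols, so we admit it as a literal. Logically it is read as false, and thus entails every literal.

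A clause is a finite set of literals. Renamed copies of a literal, including copies of $\top$, are distinct elements at distance zero.

Fix a pair $M$ of non-negative integers. A *matching* $\alpha$ from $A$ to $B$ is a partial injection, and its weight is

$$w(\alpha)=\sum_{(a,b)\in\alpha}d(a,b)+\frac M2\bigl(|A|+|B|-2|\alpha|\bigr).$$

The distance $d_m(A,B)$ of Ramon and Bruynooghe [8] is the least such weight. Matchings attaining it are *optimal*.

### 6.2 The pattern language and the cost function

A pattern is a finite set of clauses, and it covers the clauses of the space that it entails. Again any monotone cost is allowed. The infima in (1) are attained as in Section 5.2, now with half-integer coordinates.

### 6.3 Computing mg operators

Plotkin's *lgg* for clauses is not distance-based [3, Example 12]. A smaller example shows the same thing.

**Example 3** Suppose $M\ge(2,0)$, as in [3], and let

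$$A=\{\neg p(0),\neg q(0)\},\quad B=\{\neg p(1),\neg q(1)\},\quad C=\{\neg p(0),\neg q(1)\}.$$

Then $d_m(A,C)=d_m(C,B)=(2,-2)$ and $d_m(A,B)=(4,-4)$, so $C$ is between $A$ and $B$. However, $\mathit{lgg}(A,B)=\{\neg p(X),\neg q(X)\}$ does not entail $C$. To see this, take the domain $\{0,1\}$, with $p$ true only of $0$ and $q$ true only of $1$.

The remedy in [3] is to generalise matched literals separately. For a matching $\alpha$, let $D_\alpha$ consist of the literals $a\wedge b$ with $(a,b)\in\alpha$, renamed so that no two share a variable. Define

$$\Delta^*(A,B)=\{D_\alpha:\alpha\text{ is optimal from }A\text{ to }B\},\qquad 
\Delta_N(E)=\bigcup_{AB\text{ an edge of }N(E)}\Delta^*(A,B),$$

with $\Delta_N(E)=E$ when $|E|=1$. Propositions 4 and 5 in the Appendix show that $\Delta_N$ is an *mg* operator relative to $N$, and that choosing a cheapest nerve gives an *mg* operator.

## 7 Conclusions and future work

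When addresses record symbols, the *lgg* acts as intersection on symbol occurrences and on equalities between subterms. One count then shows that the distance of [9] is a metric and that the *lgg* covers every intermediate atom. Minimality follows for every monotone cost. A natural next step is to look for a similar count for clause distances that register variables shared between literals.

## 8 Appendix

**Proposition 2** *For all terms $a,b,c$, we have $d(a,b)\le d(a,c)+d(c,b)$. If equality holds, then $c$ is an instance of $a\wedge b$.*

**Proof 2** Put $g=a\wedge b$, $u=a\wedge c$ and $v=b\wedge c$. Then $d(a,c)+d(c,b)-d(a,b)$ is twice

$$(\delta_1,\delta_2)=\mathit{size}(c)+\mathit{size}(g)-\mathit{size}(u)-\mathit{size}(v).$$

*Symbols.* Proposition 1(i) and inclusion–exclusion give

$$\delta_1=|F(c)\setminus(F(a)\cup F(b))|+|F(g)\setminus F(c)|.$$

If $\delta_1>0$, the inequality is strict. So assume $\delta_1=0$, which means

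$$F(u)\cup F(v)=F(c),\qquad F(u)\cap F(v)=F(g).\tag{2}$$

*Variables.* Let $W=V(u)\cup V(v)$ and $T=R(a)\cap R(b)\cap R(c)$. By Proposition 1(i), $T=R(u)\cap R(v)=R(g)\cap R(c)$. At an address common to $a,b,c$, (2) shows that $g$ has a variable exactly when $u$ or $v$ does, and that $c$ has one exactly when both do. Hence

$$W\cap T=V(g)\cap T,\qquad V(u)\cap V(v)=V(c)\cap T.\tag{3}$$

We now inject $W\setminus T$ into $V(c)\setminus T$. Start from a pair in $W\setminus T$. By symmetry, suppose it is in $V(u)$, so that it lies in $R(c)\setminus R(v)$. We walk downwards inside $R(c)\setminus R(v)$. If $c$ has a symbol $f$ at the two current addresses $(\pi,\tau)$, then so does $v$ by (2), since $u$ has no symbols at or below the starting addresses. As $v_\pi\ne v_\tau$, these subterms differ in some argument. Take the first such argument $i$ and move to $(\pi f i,\tau f i)$, which is again in $R(c)\setminus R(v)$. Since $c$ is finite, the walk ends at a pair in $V(c)\setminus T$.

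The starting pair is the only pair of the walk in $R(u)\cup R(v)$, because $u$ has no addresses below its variables. We can therefore recover it from the final pair by climbing both addresses together until we first meet $R(u)\cup R(v)$. This rule is symmetric in $u$ and $v$, so the map is injective on all of $W\setminus T$.

Together with (3), this gives

$$|V(u)|+|V(v)|=|W\cap T|+|V(u)\cap V(v)|+|W\setminus T|\le|V(g)\cap T|+|V(c)|.$$

Thus $\delta_2\ge|V(g)\setminus T|\ge0$, which proves the inequality. If equality holds, then $V(g)\subseteq T\subseteq R(c)$. Also $F(g)\subseteq F(c)$ by (2), so $c$ is an instance of $g$ by Proposition 1(ii). ∎

Taking $b=a$ shows that $d(a,c)\ge(0,0)$. If equality holds, then $c$ is an instance of $a$, and by symmetry $a$ is an instance of $c$. So $d$ is a metric on terms up to renaming.

**Proposition 3 (Main theorem)** *Let $X$ be any set of atoms, possibly together with $\top$, with the distance and patterns of Section 5. Then $\mathit{lgg}$ is distance-based for every nerve function, in the sense of Definition 2. Moreover, $\mathit{Set}(\mathit{lgg}(E))\subseteq \mathit{Set}(h)$ for every pattern $h$ covering $E$. Consequently $\mathit{lgg}$ is an mg operator for every monotone cost, and in particular for (1).*

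**Proof 3** The pattern $\mathit{lgg}(E)$ covers $E$. For $a,b\in E$, it generalises $a\wedge b$ by Plotkin's theorem, and hence every atom between $a$ and $b$ by Proposition 2. So the operator is distance-based for every nerve function.

Any pattern $h$ covering $E$ generalises $\mathit{lgg}(E)$, again by Plotkin's theorem. Thus $\mathit{Set}(\mathit{lgg}(E))\subseteq \mathit{Set}(h)$, and monotonicity gives $k(E,\mathit{lgg}(E))\le k(E,h)$. ∎

Since $X$ is arbitrary, this includes the bounded space of [3, Proposition 9].

**Remark** A reader who accepts from [9] that $d$ is a metric can skip the count. In the notation of Proof 2, $u\wedge v=g\wedge c$ up to renaming. The inequality $d(u,v)\le d(u,c)+d(c,v)$ therefore reads

$$\mathit{size}(u)+\mathit{size}(v)\le \mathit{size}(c)+\mathit{size}(g\wedge c).$$

It gives $(\delta_1,\delta_2)\ge d(g,g\wedge c)$. If $c$ is between $a$ and $b$, then $g$ is a renaming of $g\wedge c$, and so generalises $c$. This is the usual link between triangle inequalities and semimodularity (compare [4]), and we claim no novelty for it.

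**Proposition 4** *In the space of Section 6.1, every clause between $A$ and $B$ is entailed by some member of $\Delta^*(A,B)$. Conversely, every member of $\Delta^*(A,B)$ is between $A$ and $B$.*

**Proof 4** For any clause $C$, take optimal matchings $\beta$ from $A$ to $C$ and $\gamma$ from $C$ to $B$, and let $\alpha$ be their composite. Together, $\beta$ and $\gamma$ use $|\beta|+|\gamma|-|\alpha|\le|C|$ elements of $C$. Hence

$$|A|+|B|-2|\alpha|\le(|A|+|C|-2|\beta|)+(|C|+|B|-2|\gamma|).$$

Apply Proposition 2 to each chain $a\mapsto c\mapsto b$, and discard the non-negative distances of the other pairs of $\beta$ and $\gamma$. We obtain

$$d_m(A,B)\le w(\alpha)\le w(\beta)+w(\gamma)=d_m(A,C)+d_m(C,B).\tag{4}$$

If $C$ is between $A$ and $B$, equality holds throughout. Then $\alpha$ is optimal, and in each chain $c$ is an instance of $a\wedge b$ by Proposition 2. The literals of $D_\alpha$ share no variables, so a single substitution maps $D_\alpha$ into $C$. Hence $D_\alpha$ entails $C$.

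Conversely, let $\alpha$ be any optimal matching. Different pairs of $\alpha$ give different literals of $D_\alpha$: those with variables have been renamed apart, and a ground $a\wedge b$ equals both $a$ and $b$. We can therefore match $A$ to $D_\alpha$ and $D_\alpha$ to $B$ along the chains $a\mapsto a\wedge b\mapsto b$. The definition of $d$ gives $d(a,a\wedge b)+d(a\wedge b,b)=d(a,b)$, so the two weights add up to $w(\alpha)=d_m(A,B)$. By (4), $D_\alpha$ is between $A$ and $B$. ∎

**Proposition 5** *With the space and patterns of Section 6, a pattern $h$ covers all clauses between $A$ and $B$ if and only if $\mathit{Set}(\Delta^*(A,B))\subseteq \mathit{Set}(h)$. For every monotone cost, $\Delta_N$ is an mg operator relative to $N$. It is an mg operator if each $N(E)$ is chosen to minimise $k(E,\Delta_N(E))$.*

**Proof 5** The equivalence follows from Proposition 4 and the transitivity of entailment. If $|E|>1$, each element of $E$ is an endpoint of an edge of $N(E)$, and so is covered by $\Delta_N(E)$. The equivalence now shows that $\Delta_N$ is distance-based for $N$, and that $\mathit{Set}(\Delta_N(E))\subseteq \mathit{Set}(\Delta'(E))$ for every $\Delta'$ that is distance-based for $N$. Both facts are immediate when $|E|=1$. Monotonicity gives minimality relative to $N$. Since every distance-based operator uses one of the finitely many nerves of $E$, minimising over them gives the last claim. ∎
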